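\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{conj}[theorem]{Conjecture}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cS}{\mathcal S}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\ve}{\varepsilon}
\newcommand{\dist}[1]{\langle #1\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Optimal quantizers for uniform distributions on elliptical and algebraic curves for large $n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we study the optimal sets of $n$-means for the uniform distribution on a simple closed analytic curve, for all $n$ beyond a threshold which depends on the curve and is not computed. First, for a class of curves containing the ovals of all plane algebraic curves in general position, we show that the number of optimal sets stays bounded. Then, for every noncircular ellipse, we prove that there is a unique optimal set for large even $n$, with two points on the major axis, and that there are exactly two for large odd $n$, each with one point on the minor axis. Pena, Rodrigo, Roychowdhury, Sifuentes and Suazo stated this pattern for one ellipse without a general proof. Finally, for almost every real plane algebraic curve of degree at least three, we prove that each oval has a unique optimal set for all large $n$, and we locate it. In the last two cases we also find the asymptotics of the exponentially small margin by which the optimal sets are selected.
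\end{abstract}

\maketitle
\pagestyle{myheadings}\markboth{Optimal quantizers on elliptical and algebraic curves}{Optimal quantizers on elliptical and algebraic curves}

\section{Introduction}

Quantization asks for the $n$ points which represent a probability distribution with the least mean squared error (see \cite{GL}). For a log-concave density on the line the answer is unique (see \cite{K}). For the uniform distribution on a smooth closed curve of length $L$, the least error $V_n$ satisfies $n^2V_n\to L^2/12$ (see \cite[Section 13]{GL}), but this does not tell us where the points are. The circle and some regular polygons are studied in \cite{RR, HMRT, PRRSS}. Pena, Rodrigo, Roychowdhury, Sifuentes and Suazo \cite{PRRSS} point out that the problem is open for a general curve. For the ellipse $x_1^2+4x_2^2=4$ they compare symmetric configurations numerically for $n\le 7$. They then state, without a general proof, that the optimal set is unique and has two points on the major axis if $n$ is even, and that there are two optimal sets, each with a point on the minor axis, if $n$ is odd. The difficulty is that $n$ almost equally spaced points can slide around an analytic curve with a change of error which is smaller than every power of $1/n$. Hence, no expansion in powers of $1/n$ can decide which position is optimal.

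In this paper, we show that the position is decided by complex points of the curve. These are points with an isotropic tangent, the ones which define the foci in classical geometry. Section~\ref{sec2} introduces the class of \emph{focal curves} in $\R^d$, whose arclength parametrization has singularities of this type, and no others, on the boundary of its strip of analyticity $|\Im s|<\tau$. Every oval of a plane algebraic curve in general position is focal. In Section~\ref{sec3}, we reduce the problem to a recurrence. In Section~\ref{sec4}, we study the limit of the recurrence at a singularity, and prove that an absolute constant $\Theta$ attached to it is positive. Section~\ref{sec5} reduces the recurrence to one equation in one unknown. Section~\ref{sec6} deals with all focal curves: Theorem~\ref{ThA} shows that the number of optimal sets is bounded for large $n$, and gives a criterion for uniqueness. Section~\ref{sec7} deals with noncircular ellipses. Theorem~\ref{ThC} proves the statement of \cite{PRRSS} for each of them and all large $n$, with no symmetry assumed of the optimal sets. The other stationary partitions lose by
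\[
\frac{2\Theta L^2}{\pi n^3}\,e^{-2\pi\tau n/L}(1+o(1))\ \text{ for even } n,\qquad \frac{\Theta^2L^2}{4n^2}\,e^{-4\pi\tau n/L}(1+o(1))\ \text{ for odd } n.
\]
Section~\ref{sec8} deals with algebraic curves of degree at least three. By Theorem~\ref{ThD}, for almost every such curve each oval has a unique optimal set for all large $n$. Up to $o(1/n)$, this set consists of $n$ equally spaced points, one of which does not depend on $n$.

The closest results that we know outside quantization are those of Mart\'in, Ram\'irez-Ros and Tamarit-Sariol. They proved exponentially small upper bounds for the differences of periodic actions of analytic twist maps in \cite{MRT1}. In \cite{MRT2} they conjectured, for billiards, asymptotic formulas with the same powers $n^{-3}$ and $n^{-2}$ as above. The idea of computing an exponentially small quantity from a limit equation at a complex singularity is Lazutkin's (see \cite{G}), and $\Theta$ is a Stokes constant of the kind studied by \'Ecalle and Voronin (see \cite{V}). The positivity used in Theorem~\ref{ThB} is that of the series for the semistandard map in \cite{GP}.

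Finally, we stress that we do not compute the threshold for $n$. In particular, the statement of \cite{PRRSS} for their ellipse remains unproved for finitely many $n$.

\section{Preliminaries}\label{sec2}

Let $\Gamma\subset\R^d$ be a simple closed regular real-analytic curve of length $L$. Let $\gamma:\R\to\Gamma$ be its parametrization by arclength, and $P$ the uniform distribution on it. The \emph{$n$th quantization error} is
\[
V_n:=\min\Big\{\int\min_{a\in\alpha}\|x-a\|^2\,dP(x):\ \alpha\subset\R^d,\ \operatorname{card}(\alpha)\le n\Big\},
\]
and a minimizer is an \emph{optimal set of $n$-means}. An optimal set has exactly $n$ points. Their Voronoi regions have positive probability, and each point is the centroid of its region (see \cite[Section 4]{GL}). Throughout, $\ve:=L/n$. For $v,w\in\C^d$ we write $v\cdot w=\sum v_iw_i$ and $v^2=v\cdot v$, without conjugation.

\begin{defi}\label{def1}
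The curve $\Gamma$ is \emph{focal} if $\gamma$ extends holomorphically to a strip $\cS=\{|\Im s|<\tau\}$, and there are $m\geq 1$ points $z_j=\sigma_j+i\tau$, distinct modulo $L$, such that:

$(i)$ $\gamma$ extends holomorphically across every point of the line $\Im s=\tau$ outside $\{z_1,\dots,z_m\}+L\Z$;

$(ii)$ for $s\in\cS$ near $z_j$, we have $\gamma(s)=f_j((s-z_j)^{2/3})$, where $f_j$ is holomorphic near $0$.
\end{defi}

Let $X\subset\C^2$ be the zero set of a polynomial of degree $D\ge2$, and put $x^\pm=x_1\pm ix_2$. We say that $X$ is in \emph{general position} if its projective closure is nonsingular, meets the line at infinity transversally, and avoids the two circular points $[1:\pm i:0]$, and if no inflectional tangent passes through a circular point. These conditions define a nonempty Zariski open set of polynomials. They imply that $dx^+$ and $dx^-$ have disjoint sets $\cZ^+$ and $\cZ^-$ of $D(D-1)$ simple zeros each. Thus, the quadratic differential
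\[
\omega:=dx_1^2+dx_2^2=dx^+dx^-
\]
has simple zeros on $\cZ=\cZ^+\cup\cZ^-$, and poles of order four at infinity. For a real polynomial, an \emph{oval} is a bounded component of $X\cap\R^2$. The real points of the tangents at $\cZ$ are the classical foci, which explains our term. The next proposition is a standard argument on quadratic differentials (see \cite{S}).

\begin{prop}\label{prop1}
Every oval of a real curve in general position is focal, and $\gamma(z_j)\in\cZ$ for all $j$.
\end{prop}

\begin{proof}
Let $\tau\in(0,\infty]$ be the half-width of the largest strip to which $\gamma$ extends. The extension has values in $X$, and $\gamma^*\omega=ds^2$. So it is a local isometry into $X\setminus\cZ$ with the flat metric $|\omega|$. If $\tau=\infty$, it is a Riemannian covering, and $X\setminus\cZ$ is complete. This is false, as $\cZ$ lies at finite distance. Hence $\tau<\infty$. Since $X$ is complete, $\gamma$ extends continuously to the closed strip.

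Let $z$ be a boundary point. If $\gamma(z)\notin\cZ$, there is a local coordinate $t$ with $\omega=dt^2$. Then $t\circ\gamma$ is affine, and $\gamma$ extends across $z$. If $\gamma(z)\in\cZ$, there is a coordinate with $\omega=\frac94t\,dt^2$, and $t\circ\gamma=(s-z)^{2/3}$. Points of the second kind are isolated. By the maximality of $\tau$ and the symmetry $\gamma(\bar s)=\overline{\gamma(s)}$, there is one on the line $\Im s=\tau$.
\end{proof}

In Sections~\ref{sec3}--\ref{sec6}, $\Gamma$ is a fixed focal curve, and constants may depend on it.

\section{Canonical equations for a uniform distribution on a focal curve}\label{sec3}

Let $c(s,t)$ be the mean of $\gamma$ over the segment $[s,t]$, and let $h(s,t)=\int_s^t(\gamma(u)-c(s,t))^2du$. Writing the differences of $\gamma$ as integrals of $\gamma'$, we have
\begin{equation}\label{eqh}
h(s,s+\ell)=\ell^3\int_0^1\!\!\int_0^1\min(u,v)(1-\max(u,v))\,\gamma'(s+u\ell)\cdot\gamma'(s+v\ell)\,du\,dv.
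\end{equation}
In the same way, $4(c(s,s+\ell)-\gamma(s))^2=G(s,\ell)^2$, where, for small $\ell$,
\[
G(s,\ell):=\ell\Big(\int_0^1\!\!\int_0^14(1-u)(1-v)\,\gamma'(s+u\ell)\cdot\gamma'(s+v\ell)\,du\,dv\Big)^{1/2}.
\]
Differentiating the definition of $h$, we obtain
\begin{equation}\label{eqdh}
4\,\partial_sh(s,t)=-G(s,t-s)^2,\qquad 4\,\partial_th(s,t)=G(t,s-t)^2.
\end{equation}

An \emph{$n$-partition} is an increasing real sequence $(s_k)_{k\in\Z}$ with $s_{k+n}=s_k+L$, taken up to a shift of the index. Put $\ell_k=s_{k+1}-s_k$. Its \emph{distortion} is $L^{-1}\sum_{k=1}^{n}h(s_k,s_{k+1})$, which is at least $V_n$. We call it \emph{stationary} if all $\ell_k\le2\ve$, and each $\gamma(s_k)$ is equidistant from the two adjacent centroids. These are the \emph{canonical equations} of \cite{PRRSS}, and for short arcs they read
\begin{equation}\label{eqcan}
G(s_k,\ell_k)=-G(s_k,-\ell_{k-1}).
\end{equation}

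Let $\mathcal C=\{\xi\ne0:|\arg(i\xi)|<3\pi/4\}$. Let $\Omega$ be the union of $\cS$ and the sectors $\{z_j+\xi:\xi\in\mathcal C,\ |\xi|<r_0\}$, with $r_0$ small. Write $\dist s$ for the distance from $s$ to the set $\{z_j,\bar z_j:1\le j\le m\}+L\Z$. The \emph{model curve} $\gamma_*:\mathcal C\to\C^2$ is defined, up to translation, by
\[
\gamma_*'(\xi)=\big(\cosh(\tfrac13\log i\xi),\ i\sinh(\tfrac13\log i\xi)\big),\quad\text{so that}\quad \gamma_*'(\xi)\cdot\gamma_*'(\xi')=\cosh\big(\tfrac13\log(\xi/\xi')\big).
\]
A star marks the functions formed with $\gamma_*$ in place of $\gamma$.

\begin{lemma}\label{lem1}
There are $c_0>0$ and a function $R(s,\ell)$, holomorphic for $s\in\Omega$, $|\ell|<c_0\dist s$, and real for real arguments, such that
\[
G(s,\ell+R(s,\ell))=-G(s,-\ell),\qquad R(s,\ell)=O(|\ell|^4\dist s^{-3}).
\]
Moreover, $\ve^{-1}R(z_j+\ve\xi,\ve p)\to R_*(\xi,p)$ as $\ve\to0$, locally uniformly for $\xi\in\mathcal C$, $|p|<c_0|\xi|$.
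\end{lemma}

\begin{proof}
Near $z_j$ put $t=(s-z_j)^{2/3}$ and $t'=(s'-z_j)^{2/3}$. Since $\gamma'^2=1$, we have $f_j'(t)^2=\frac94t$, and so
\begin{equation}\label{eqker}
\gamma'(s)\cdot\gamma'(s')=\cosh\Big(\frac13\log\frac{s-z_j}{s'-z_j}\Big)-\frac29\,\frac{(f_j'(t)-f_j'(t'))^2}{\sqrt{tt'}}.
\end{equation}
The last term is $O(|t|)$ when $|t|$ and $|t'|$ are comparable. By this, its conjugate, and compactness, there is $c_1>0$ such that $\gamma'(s')\cdot\gamma'(s'')$ is holomorphic and uniformly bounded when $s',s''$ are within $c_1\dist s$ of a point $s\in\Omega$. This product equals $1-\frac12(\gamma'(s')-\gamma'(s''))^2$, so it has no linear term at $(s,s)$. By Cauchy's estimates,
\[
G(s,\ell)=\ell+G_3(s)\ell^3+O(|\ell|^4\dist s^{-3}),\qquad G_3(s)=O(\dist s^{-2}).
\]
Thus, $G(s,\ell)+G(s,-\ell)=O(|\ell|^4\dist s^{-3})$, and $\partial_\ell G$ is close to $1$ when $|\ell|/\dist s$ is small. The inverse function theorem gives $R$. The convergence follows from \eqref{eqker}.
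\end{proof}

\begin{prop}\label{prop2}
For large $n$, taking the centroids of the arcs is a bijection from the $n$-partitions of distortion $V_n$ onto the optimal sets of $n$-means. These partitions are stationary.
\end{prop}

\begin{proof}
Let $\alpha$ be an optimal set. Since $V_n\to0$, every point of $\Gamma$ is within $o(1)$ of $\alpha$. As $\Gamma$ is simple, each Voronoi region meets $\Gamma$ inside an arc of length $o(1)$. The bisector of two points of $\alpha$ cannot contain $\Gamma$, because these points lie in the convex hull of $\Gamma$. By analyticity it meets $\Gamma$ in a finite set. So $\Gamma$ splits into finitely many arcs, each belonging to one point of $\alpha$, with consecutive arcs belonging to different points.

Suppose that an arc of $a$ is followed at $s_0$ by an arc of $b$, and put $e=(b-a)/\|b-a\|$. We claim that
\begin{equation}\label{eqtan}
e\cdot\gamma'(s_0)\ge 1/13 .
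\end{equation}
Let $A$ and $B$ be the parameter sets of the two regions, contained in an interval $J$ of length $o(1)$. Let $\nu$ be normalized length on $A\cup B$, and $\bar\gamma=\int\gamma\,d\nu$. Splitting $A\cup B$ into a set $E$ and its complement lowers the variance by
\[
\Big\|\int_E(\gamma-\bar\gamma)\,d\nu\Big\|^2\Big/\big(\nu(E)(1-\nu(E))\big).
\]
By optimality, this takes its largest value $v>0$ at $E=A$. Let $\phi$ be the component of $\gamma-\bar\gamma$ along $\gamma'(s_0)$. Splitting $E$ according to the sign of $\phi$, we get $\int_E|\phi|\,d\nu\le2\sqrt{v\nu(E)}$ for every $E$. On $J$ we have $\phi'\ge\frac12$, and $\phi$ has a zero $s_*$. With $\eta=\max_J|e\cdot\gamma'|$, the function $\psi=e\cdot(\gamma-\gamma(s_*))$ therefore satisfies $|\psi|\le2\eta|\phi|$. In estimating $\eta$ we may assume $\nu(A)\le\frac12$. Since $\int_A(\gamma-\bar\gamma)\,d\nu$ is parallel to $e$,
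\[
\sqrt{v\nu(A)/2}\le\Big|\int_A\psi\,d\nu-\nu(A)\int\psi\,d\nu\Big|\le8\eta\sqrt{v\nu(A)}.
\]
Hence $\eta>1/12$, and $|e\cdot\gamma'(s_0)|\ge1/13$ for large $n$. The sign is positive because $\gamma$ passes from the region of $a$ to that of $b$. This proves \eqref{eqtan}.

Suppose that two arcs belong to the same point $a$. Let $a=a_0,a_1,\dots,a_l=a$ be the points to which the successive arcs belong along the short way between them. By \eqref{eqtan}, all $a_{i+1}-a_i$ have a positive component along one tangent vector, which is impossible. Thus, the Voronoi regions form an $n$-partition. It has distortion $V_n$ and satisfies \eqref{eqcan}.

Lemma~\ref{lem1} now gives $\ell_k=\ell_{k-1}+O(\ell_{k-1}^4)$, that is, $\ell_k^{-2}-\ell_{k-1}^{-2}=O(\ell_{k-1})$. Summing, and using $\min\ell_k\le\ve\le\max\ell_k$, we get $\ell_k^{-2}=\ve^{-2}+O(1)$. So the partition is stationary.

Conversely, if an $n$-partition has distortion $V_n$, then its centroids form an optimal set, and almost every point is assigned to a nearest centroid. So it is the Voronoi partition of that set.
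\end{proof}

\section{Canonical equations on the model curve}\label{sec4}

For $a,b\in I:=[-\frac12,\frac12]$ and $\eta\in\C\setminus I$, put $k_{ab}(\eta)=\cosh\big(\frac13\log\frac{\eta-a}{\eta-b}\big)$, and define
\begin{align*}
M(\eta)&=\int_I\int_I(1+2a)(1+2b)\,k_{ab}(\eta)\,da\,db,\\
H(\eta)&=\int_I\int_I12\big(\tfrac12+\min(a,b)\big)\big(\tfrac12-\max(a,b)\big)\,k_{ab}(\eta)\,da\,db.
\end{align*}
With $\eta=\xi/p+\frac12$, we have $G_*(\xi,p)=pM(\eta)^{1/2}$, and $12h_*(\xi,\xi+p)=p^3H(\eta)$ by \eqref{eqh}. The function $H$ is even, and \eqref{eqdh} gives $3M(\pm\eta)=3H(\eta)-(\eta\pm\frac12)H'(\eta)$. Therefore,
\begin{equation}\label{eqMH}
M(-\eta)-M(\eta)=\tfrac13H'(\eta),\qquad(\eta+\tfrac12)M(-\eta)-(\eta-\tfrac12)M(\eta)=H(\eta).
\end{equation}

\begin{lemma}\label{lem2}
There are probability measures $\nu_1,\nu_2$ on $I$ such that
\[
M(\eta)=1+\frac1{162}\int\frac{d\nu_1(x)}{(\eta-x)^2},\qquad H(\eta)=1+\frac1{270}\int\frac{d\nu_2(x)}{(\eta-x)^2}.
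\]
The measure $\nu_2$ is symmetric, and $\int\cos(2\pi x)\,d\nu_2(x)>0.457$.
\end{lemma}

\begin{proof}
Let $a<b$, $w=b-a$ and $c=(a+b)/2$. Cauchy's formula around the cut $[a,b]$ gives
\[
k_{ab}(\eta)-1=\int_a^b\frac{j(x)\,dx}{\eta-x},\qquad j(x)=\frac{\sin(\pi/3)}{\pi}\sinh\Big(\frac13\log\frac{x-a}{b-x}\Big).
\]
The function $j$ is odd about $c$, and negative to the left of $c$. Hence, $\rho_{ab}(x)=-\int_a^xj$ is nonnegative, is even about $c$, and vanishes at $a$ and $b$. Integration by parts gives $k_{ab}-1=\int_a^b\rho_{ab}(x)(\eta-x)^{-2}dx$. From the expansion
\[
k_{ab}(\eta)-1=\frac{w^2}{18}\Big(\frac1{(\eta-c)^2}+\frac{19w^2}{108(\eta-c)^4}+\cdots\Big),
\]
we see that $\rho_{ab}$ has mass $w^2/18$ and, after normalization, variance $19w^2/324$.

Both weights in the definitions of $M$ and $H$ are probability densities. Under the first, $w^2$ has mean $1/9$. Under the second, $w$ has density $4(1-w)^3$, and given $w$, the variable $c$ is symmetric with variance $(1-w)^2/20$. So $w^2$, $w^2c^2$ and $w^4$ have means $1/15$, $1/840$ and $1/70$. Averaging $\rho_{ab}$ gives the two representations, with
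\[
\int x^2\,d\nu_2=15\Big(\frac1{840}+\frac{19}{324\cdot70}\Big)=\frac{23}{756}.
\]
The function $y\mapsto\cos(2\pi\sqrt y)$ is convex on $[0,\frac14]$, because $(\sin t)/t$ decreases on $[0,\pi]$. By Jensen's inequality, $\int\cos(2\pi x)\,d\nu_2\ge\cos(2\pi\sqrt{23/756})>0.457$.
\end{proof}

Consider a sequence $\xi_k$ satisfying the canonical equations of the model curve. Put $p_k=\xi_{k+1}-\xi_k$ and $\eta_k=\xi_k/p_k+\frac12$. The equations read
\begin{equation}\label{eqmod}
p_kM(\eta_k)^{1/2}=p_{k-1}M(-\eta_{k-1})^{1/2}.
\end{equation}
Also, $\xi_k=p_k(\eta_k-\frac12)=p_{k-1}(\eta_{k-1}+\frac12)$. Dividing, we obtain a recurrence of first order:
\begin{equation}\label{eqeta}
\eta_k+B(\eta_k)=\eta_{k-1}+1-B(-\eta_{k-1}),\qquad B(\eta):=(\eta-\tfrac12)\big(M(\eta)^{-1/2}-1\big).
\end{equation}
Put $Q(\eta)=\frac12\log(M(-\eta)/M(\eta))$. By \eqref{eqmod}, passing from $k$ to $k+1$ multiplies $p_kM(\eta_k)^{1/2}$ by $e^{Q(\eta_k)}$.

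The following proposition defines the constant $\Theta$.

\begin{prop}\label{prop3}
For $\Im\zeta\le-1$, equation \eqref{eqeta} has a unique solution $\eta_k=\zeta+k+\frac12+e_k$, $k\in\Z$, with $\sup|e_k|\le\frac1{25}$ and $e_k\to0$ as $k\to-\infty$. The function $\Lambda(\zeta)=\sum_kQ(\eta_k)$ is holomorphic for $\Im\zeta<-1$, has period $1$, and satisfies
\[
\Lambda(\zeta)=-i\Theta e^{-2\pi i\zeta}+O(e^{4\pi\Im\zeta})\quad\text{as }\Im\zeta\to-\infty,
\]
where $\Theta$ is real and $\Theta>0.016$.
\end{prop}

\begin{proof}
Step 1. \emph{Existence.} The conditions on $(e_k)$ say that it is a fixed point, in the ball of radius $\frac1{25}$ of $\ell^\infty(\Z)$, of the map
\[
(\mathcal Te)_k=-B(\eta_k)-\sum_{i<k}\big(B(\eta_i)+B(-\eta_i)\big).
\]
In this ball, for real $x$, we have $|\eta_k-x|\ge\frac{24}{25}|\zeta+k+\frac12-x|\ge\frac{24}{25}$. Hence
\[
\sum_k|\eta_k-x|^{-2}\le(25/24)^2\,\pi\coth\pi<3.43.
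\]
For $\eta=\pm\eta_k$, Lemma~\ref{lem2} and the inequality $|\eta-\frac12|\le|\eta-x|+1$, $x\in I$, give
\[
|M(\eta)-1|<0.0067,\qquad|(\eta-\tfrac12)(M(\eta)-1)|<0.0132.
\]
We have $|(1+y)^{-1/2}-1+y/2|\le0.4|y|^2$ for $|y|\le0.0067$. So $|B(\eta_k)|<0.00664$. By the second identity in \eqref{eqMH}, the part of $B(\eta)+B(-\eta)$ which is linear in $M-1$ equals $(H(\eta)-1)/2$. Thus,
\[
\sum_k|B(\eta_k)+B(-\eta_k)|\le3.43\Big(\frac1{540}+\frac{2\cdot0.4\cdot0.0132}{162}\Big)<0.00658.
\]
So the holomorphic map $\mathcal T$ sends the ball of radius $\frac1{25}$ into the ball of radius $\frac1{75}$. By Cauchy's estimate, it has Lipschitz constant at most $\frac12$ on the smaller ball. Hence, there is a unique fixed point. It is continuous in $\zeta$, holomorphic for $\Im\zeta<-1$, and satisfies $|e_k|\le\frac1{75}$.

Uniqueness gives $e_k(\zeta)=e_0(\zeta+k)$, so $\Lambda$ is periodic. The same estimates show that $e_\infty=\lim_{k\to+\infty}e_k$ exists, and that $\sup|e_k|$ and $\Lambda$ tend to $0$ as $\Im\zeta\to-\infty$. Therefore $\Lambda=\Lambda_1e^{-2\pi i\zeta}+O(e^{4\pi\Im\zeta})$, where
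\[
\Lambda_1=\int_{\R-i}Q(\eta_0(\zeta))\,e^{2\pi i\zeta}\,d\zeta.
\]

Step 2. \emph{$\Lambda_1$ is purely imaginary.} Let $\Im\zeta\le-2$. The sequence $-\bar\eta_{-k}$ also solves \eqref{eqeta}. It equals $\zeta'+k+\frac12+(\bar e_\infty-\bar e_{-k})$ with $\zeta'=-\bar\zeta-1-\bar e_\infty$, so it is the solution attached to $\zeta'$. Since $Q$ is odd and real, $\Lambda(\zeta')=-\overline{\Lambda(\zeta)}$. Letting $\Im\zeta\to-\infty$, we get $\Lambda_1=-\bar\Lambda_1$. Write $\Lambda_1=-i\Theta$.

Step 3. \emph{The sign.} By the first identity in \eqref{eqMH},
\[
Q(\eta_0)=\frac{1+\vartheta}{6}H'(\eta_0)=-\frac{1+\vartheta}{810}\int\frac{d\nu_2(x)}{(\eta_0-x)^3},\qquad|\vartheta|\le\frac{0.0067}{1-0.0067}<0.0068.
\]
In the integral for $-810\Lambda_1=810\,i\Theta$, replace $\vartheta$ by $0$ and $\eta_0$ by $\zeta+\frac12$. By the residue theorem, the result is
\[
\int\!\!\int_{\R-i}\frac{e^{2\pi i\zeta}\,d\zeta}{(\zeta+\frac12-x)^3}\,d\nu_2(x)=4\pi^3i\int\cos(2\pi x)\,d\nu_2(x).
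\]
Since $|e_0|\le\frac1{75}$, the error made is at most
\[
e^{2\pi}\Big(\frac3{75}\Big(\frac{75}{74}\Big)^4\int_\R\frac{dy}{(1+y^2)^2}+0.0068\Big(\frac{75}{74}\Big)^3\int_\R\frac{dy}{(1+y^2)^{3/2}}\Big)<0.081\,e^{2\pi}<43.4,
\]
the two integrals being $\pi/2$ and $2$. As $4\pi^3\cdot0.457>56.6$, we obtain $810\,\Theta>13.2$.
\end{proof}

\section{Reduction of the canonical equations to one equation}\label{sec5}

We first follow a complex solution of the recurrence as it passes below one singularity $z_j$. Put $N=\lfloor n^{9/10}\rfloor$. Let $Y_0$ be a large constant, and consider complex parameters with
\[
|\Re\zeta|\le10,\qquad Y_0\le Y:=-\Im\zeta\le N,\qquad|p-1|\le N^{-1},\qquad|\lambda|\le N^{-2}.
\]
Put $\xi^0(k)=p(\zeta+k)-\frac\lambda2(\zeta+k)^2$. Let $\xi_k=\xi^0(k)$ for $k=-N-1$ and $k=-N$, and for $|k|\le N$ let
\[
\xi_{k+1}-2\xi_k+\xi_{k-1}=r_k-\lambda,\qquad r_k:=\ve^{-1}R\big(z_j+\ve\xi_k,\ \ve(\xi_k-\xi_{k-1})\big).
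\]
Put $K(\zeta)=\sum_{|k|\le N}r_k$, and write $k_+=\max(k,0)$.

\begin{lemma}\label{lem3}
One can fix $Y_0$ so that, for large $n$, the sequence is defined and
\begin{equation}\label{eqr}
r_k=O\big((|k|+Y)^{-3}\big),\qquad\sum_{|i|\le N}(k-i)_+r_i=k_+K(\zeta)+O(1/Y).
\end{equation}
If also $|\Re\zeta|\le8$ and $Y\ge Y_0+2$, then, uniformly as $n\to\infty$,
\begin{equation}\label{eqK}
K(\zeta)=(-i\Theta+o(1))\,e^{-2\pi i\zeta}+O\big(e^{-4\pi Y}+n^{-6/5}\big).
\end{equation}
\end{lemma}

\begin{proof}
Step 1. \emph{Bounds.} We allow the more general initial value $\xi_{-N}=\xi^0(-N)+\delta$ with $|\delta|\le N^{-1}$, and write $K(\zeta,\delta)$ for the resulting sum. Then
\[
\xi_k=\xi^0(k)+(k+N+1)\delta+\sum_{-N\le i<k}(k-i)r_i.
\]
The first two terms add up to $\zeta+k+O(1)$, and have increments $1+O(1/N)$. Suppose that
\[
|\xi_i-\zeta-i|\le|\zeta+i|/10\quad\text{and}\quad|\xi_i-\xi_{i-1}-1|\le1/2\qquad\text{for }-N\le i<k.
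\]
Then $\xi_i\in\mathcal C$, and Lemma~\ref{lem1} gives $r_i=O((|i|+Y)^{-3})$, with a constant independent of $Y_0$. Hence $\sum|r_i|=O(Y^{-2})$ and $\sum|ir_i|=O(Y^{-1})$. Since $|(k-i)_+-k_+|\le|i|$, the two inequalities hold at $i=k$ as well, if $Y_0$ is large. By induction we get \eqref{eqr}. In particular, $K(\zeta,\delta)$ is holomorphic and is $O(Y^{-2})$.

Step 2. \emph{Near periodicity.} Take $\delta=0$. The shifted sequence $(\xi_{k+1})$ is the solution with parameters $\zeta+1$ and $\delta=r_{-N}=O(N^{-3})$. So $K(\zeta+1,r_{-N})=K(\zeta)+r_{N+1}-r_{-N}$, where also $r_{N+1}=O(N^{-3})$. Cauchy's estimate in $\delta$ yields
\begin{equation}\label{eqper}
K(\zeta+1)-K(\zeta)=O(N^{-2})\qquad(|\Re\zeta|\le9).
\end{equation}

Step 3. \emph{The limit at bounded depth.} We show that $K\to e^\Lambda-1$ uniformly on $Y=Y_0+1$. Take any sequence of admissible parameters on this line with $n\to\infty$. Along a subsequence, $\zeta$ and every $\xi_k$ converge. By Lemma~\ref{lem1} and dominated convergence, the limit satisfies \eqref{eqmod}, together with
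\[
\xi_k=\zeta+k+\sum_{i\le k}(k-i)r_i,\qquad p_k=1+\sum_{i\le k}r_i,
\]
and $K$ tends to $p_{+\infty}-1$. It follows that
\[
\eta_k-\zeta-k-\tfrac12=-p_k^{-1}\sum_{i\le k}(\zeta+i)r_i.
\]
This is $O(1/Y_0)$, and tends to $0$ as $k\to-\infty$. So, for large $Y_0$, $(\eta_k)$ is the solution in Proposition~\ref{prop3}. Since $p_{-\infty}=1$ and $M(\infty)=1$, we obtain $p_{+\infty}=e^{\Lambda(\zeta)}$.

Step 4. \emph{Greater depths.} If $Y\ge n^{3/5}-1$, then \eqref{eqK} follows from $K=O(Y^{-2})$. Otherwise, we use the formula
\[
K(\zeta)=\oint\frac{K(w)\,dw}{1-e^{-2\pi i(w-\zeta)}},
\]
taken around the rectangle $|\Re(w-\zeta)|\le\frac12$, $-n^{3/5}\le\Im w\le-Y_0-1$. The kernel is periodic and bounded on the contour. By \eqref{eqper}, the two vertical sides together give $O(n^{3/5}N^{-2})=O(n^{-6/5})$. The lower side gives $O(n^{-6/5})$ by Step~1. Expanding the kernel in a geometric series, we see that the upper side gives
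\[
e^{-2\pi i\zeta}\int K(w)e^{2\pi iw}\,dw+O(e^{-4\pi Y}),
\]
where the integral is taken from left to right. By Step~3 and Proposition~\ref{prop3}, this integral tends to $-i\Theta$.
\end{proof}

We now put the singularities together. Write
\[
y_j=\sigma_j/L,\qquad a^{(n)}=(e^{2\pi iny_j})_{j=1}^m,\qquad E_n=2\pi\Theta\,n\,e^{-2\pi\tau n/L}.
\]
Let $g(y)=\sum_{k\ne0}e^{2\pi iky}/(4\pi^2k^2)$, so that $-g''=\delta_0-1$ on $\R/\Z$. For $|a_1|=\dots=|a_m|=1$ and small $Z\in\C$, the system
\begin{equation}\label{eqw}
w_i=Z\sum_{j=1}^mg(y_i-y_j)\,a_je^{w_j},\qquad1\le i\le m,
\end{equation}
has a unique small solution, which is holomorphic in $Z$. Define
\[
F(Z;a)=Z\sum_{j=1}^ma_je^{w_j}=\sum_{l\ge1}F_l(a)Z^l.
\]
The coefficients $F_l$ are polynomials in $a$, and $F_1(a)=\sum_j a_j$.

\begin{prop}\label{prop4}
There is $\rho>0$ with the following property. For large $n$, there are a real-analytic family of $n$-partitions $s_k(x)=\ve(x+k+O(1/n))$, $x\in\R$, with $s_k(x+1)=s_{k+1}(x)$, and a real function $\mu_n(x)=\sum_{l\in\Z}\mu_{n,l}e^{-2\pi ilx}$, such that:

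$(i)$ the \emph{phase} $x$ is the mean of $s_k(x)/\ve-k$ over $k$, and the stationary $n$-partitions are exactly the members of the family with $\mu_n(x)=0$;

$(ii)$ the distortion $W_n(x)$ of $(s_k(x))$ satisfies $W_n'(x)=\frac{L^2}{2n^4}(1+o(1))\,\mu_n(x)$, uniformly in $x$;

$(iii)$ $|\mu_{n,l}|\le(E_n/\rho)^l$ for all $l\ge1$, and $2\pi i\,\mu_{n,l}=(F_l(a^{(n)})+o(1))E_n^l$ for each fixed $l\ge1$;

$(iv)$ $\mu_{n,0}=o(\max_\R|\mu_n|)$;

$(v)$ if an isometry of $\R^d$ takes $\gamma(s)$ to $\gamma(s+L/q)$ for all $s$, then $\mu_n$ and $W_n$ have period $n/q$.
\end{prop}

\begin{proof}
The statement does not depend on the origin of $s$, so we assume $0<y_1<\dots<y_m<1$. Write $a=a^{(n)}$ and $T=\tau/\ve$. For a small fixed $\rho$, define $T_n$ by $E_ne^{2\pi T_n}=\rho$. Then $T-T_n=\frac1{2\pi}\log n+O(1)$.

Step 1. \emph{An initial value problem.} Let $|\Re x|<2$ and $0\le\Im x\le T_n$. Put $Z=E_ne^{-2\pi ix}$, so that $|Z|\le\rho$. For $v=(\alpha,\beta,\mu)$ in the closed unit polydisc of $\C^3$, define $s_k=\ve(x+k+u_k)$, $-1\le k\le n$, by $u_0=\alpha$, $u_{-1}=\alpha-\beta/n$, and
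\begin{equation}\label{equ}
u_{k+1}-2u_k+u_{k-1}=R_k-\frac{\mu}{n^2},\qquad R_k:=\ve^{-1}R(s_k,s_k-s_{k-1}).
\end{equation}
Thus,
\begin{equation}\label{equ2}
u_k=\alpha+\frac{\beta k}n-\frac{\mu k(k+1)}{2n^2}+\sum_{0\le i<k}(k-i)R_i.
\end{equation}
Define also, by recursion on $j$,
\[
U(y)=\alpha+\beta y-\frac{\mu y^2}2+\sum_j\kappa_j(y-y_j)_+,\qquad\kappa_j=\frac{Za_j}{2\pi i}\,e^{-2\pi iU(y_j)}.
\]
For small $\rho$, we have $\kappa_j=O(|Z|)$, and $|U|\le3$ on $[0,1]$. We claim that the sequence is defined, and that, uniformly in $x$ and $v$,
\begin{equation}\label{eqclaim}
u_k=U(k/n)+o(1),\qquad n\sum_{k=0}^{n-1}R_k=\sum_j\kappa_j+o(1).
\end{equation}

We argue by induction on $k$. As long as $|u_k|\le4$, the points $s_k$ lie in $\cS$. Put $k_j=\lfloor ny_j\rfloor$, and call $\{k:|k-k_j|\le N\}$ the $j$th window. If $T-\Im x>n^{3/5}$, then Lemma~\ref{lem1} gives $\sum|R_k|=O(n^{-6/5})$, while $Z=o(1)$, and the claim follows from \eqref{equ2}. Assume now that $T-\Im x\le n^{3/5}$. The indices outside the windows contribute $O(N^{-2})=o(1/n)$ to $\sum|R_k|$, and so they are negligible.

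Suppose that the first part of \eqref{eqclaim} holds up to $k_j-N$, and that the last increment of $u$ is $O(1/n)$. Put $\xi_k=(s_{k_j+k}-z_j)/\ve$ and $\lambda=\mu/n^2$. Let $\xi^0$ be the polynomial with second derivative $-\lambda$ which agrees with $\xi_k$ at $k=-N-1$ and $k=-N$. For complex $|k|\le N$, it has derivative $1+O(1/n)$, and
\[
\xi^0(k)=k+x+k_j+U(y_j)-z_j/\ve+o(1).
\]
By Rouch\'e's theorem it has a zero $-\zeta$ with $\zeta=x+k_j+U(y_j)-z_j/\ve+o(1)$. So it has the form required in Lemma~\ref{lem3}, with $p=1+O(1/n)$, $|\Re\zeta|\le8$ and $e^{-2\pi Y}=O(1/n)$. Since $e^{2\pi iz_j/\ve}=a_je^{-2\pi T}$, formula \eqref{eqK} gives $nK(\zeta)=\kappa_j+o(1)$. By \eqref{eqr}, the window contributes $\kappa_j(k/n-y_j)_++o(1)$ to \eqref{equ2}. After the window, the increments of $u$ are again $O(1/n)$. This proves \eqref{eqclaim}. By conjugation, the sequence is also defined for $-T_n\le\Im x\le0$.

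Step 2. \emph{Closing the sequence.} The sequence $u_k$ extends to an $n$-periodic solution of \eqref{equ} with mean zero if and only if
\[
u_n-u_0=0,\qquad n\sum_{k=0}^{n-1}R_k-\mu=0,\qquad\frac1n\sum_{k=0}^{n-1}u_k=0.
\]
For $\Im x\geq 0$, by \eqref{eqclaim}, the left sides are within $o(1)$ of
\[
U(1)-U(0),\qquad\sum_j\kappa_j-\mu,\qquad\int_0^1U(y)\,dy.
\]
These are within $O(\rho)$ of the invertible linear map $v\mapsto(\beta-\frac\mu2,\,-\mu,\,\alpha+\frac\beta2-\frac\mu6)$. Fix $\rho$ small. Then both systems are fixed point equations for holomorphic maps of the unit polydisc into the polydisc of radius $\frac14$. By Cauchy's estimate, these maps have Lipschitz constant at most $\frac13$ on the smaller polydisc. So each system has a unique solution, and the two solutions differ by $o(1)$. By conjugation, the first system has a unique solution $v(x)$ for all $|\Im x|\le T_n$. It is holomorphic in $x$, and real for real $x$. Let $\mu_n(x)$ be its third component.

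For the solution of the second system, $U$ is periodic with mean zero, and $U''=\sum_j\kappa_j(\delta_{y_j}-1)$. Hence $U(y)=-\sum_j\kappa_jg(y-y_j)$, and the numbers $w_j=-2\pi iU(y_j)$ form the small solution of \eqref{eqw}. Therefore,
\begin{equation}\label{eqmu}
2\pi i\,\mu_n(x)=F(E_ne^{-2\pi ix};a)+o(1)\qquad\text{for }0\le\Im x\le T_n.
\end{equation}

Step 3. \emph{Real phases.} Consider any $n$-partition with all $\ell_k\le2\ve$ which satisfies \eqref{equ} for some real $\mu$. Label it so that the mean $x$ of $s_k/\ve-k$ lies in $(-2,2)$. Then $R_k=O(n^{-3})$, and $\mu/n^2$ is the mean of the $R_k$. So the second differences of $u$ are $O(n^{-3})$, its first differences are $O(n^{-2})$, and $u_k=O(1/n)$. Hence, its data $v$ lie in the unit polydisc, and $v=v(x)$.

Thus, for every real $x$ there is exactly one such labelled partition with mean $x$. Shifting the index gives $s_k(x+1)=s_{k+1}(x)$ and $\mu_n(x+1)=\mu_n(x)$. Translating by $L/q$ gives $(v)$. Since \eqref{equ} with $\mu=0$ is \eqref{eqcan}, we also get $(i)$. By analytic continuation, $\mu_n$ is periodic and bounded by $1$ on $|\Im x|\le T_n$. Computing its Fourier coefficients on the line $\Im x=T_n$, and using \eqref{eqmu}, we obtain $(iii)$.

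Step 4. \emph{The distortion.} The bound $u_k=O(1/n)$ holds in the same way for $|\Im x|\le1$. So $s_k'(x)=\ve(1+o(1))$ for real $x$. By \eqref{equ} and Lemma~\ref{lem1}, $G(s_k,-\ell_{k-1})^2=G(s_k,\ell_k+\ve\mu_n/n^2)^2$. Hence, by \eqref{eqdh},
\[
W_n'(x)=\frac1{4L}\sum_{k=1}^n\Big(G\Big(s_k,\ell_k+\frac{\ve\mu_n}{n^2}\Big)^2-G(s_k,\ell_k)^2\Big)s_k'(x).
\]
Here $\partial_\ell(G^2)=2\ve(1+o(1))$, which gives $(ii)$. Finally, $(iv)$ follows from $(ii)$ and $\int_0^1W_n'=0$.
\end{proof}

\section{Quantization for a uniform distribution on a focal curve}\label{sec6}

By Propositions~\ref{prop2} and \ref{prop4}, for large $n$ the stationary partitions correspond to the critical points of $W_n$ on $\R/\Z$, and the optimal sets correspond to its global minima. The centroids of the partition of phase $x$ are
\begin{equation}\label{eqcen}
\gamma\big(\ve(x+k+\tfrac12)\big)+O(n^{-2}),\qquad1\le k\le n.
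\end{equation}
Let $\Delta_n=\max W_n-\min W_n$. This is the amount by which the distortion of the worst stationary partition exceeds $V_n$.

\begin{lemma}\label{lem4}
Fix an integer $r\ge1$ and $\delta>0$. Consider those $n$ for which $\mu_n$ and $W_n$ have period $1/r$, and $|F_r(a^{(n)})|\ge\delta$. Put $\varphi=\arg F_r(a^{(n)})$. For all large such $n$, there are exactly $2r$ stationary partitions. Exactly $r$ of them are optimal, their phases are $\frac{\varphi+(2j+1)\pi}{2\pi r}+o(1)$ for $0\le j<r$, and
\[
\Delta_n=\frac{L^2\,|F_r(a^{(n)})|\,E_n^r}{2\pi^2r\,n^4}\,(1+o(1)).
\]
\end{lemma}

\begin{proof}
Only multiples of $r$ occur in the Fourier series of $\mu_n$. By Proposition~\ref{prop4} $(iii)$ and $(iv)$,
\[
\mu_n(x)=\pi^{-1}|F_r(a^{(n)})|\,E_n^r\,\big(\sin(\varphi-2\pi rx)+o(1)\big),
\]
where the error term tends to zero together with its derivative. The lemma now follows from Proposition~\ref{prop4} $(i)$ and $(ii)$.
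\end{proof}

The contributions of different singularities to $F_1$ may cancel. The next lemma shows that they cannot cancel in all the coefficients. We use the following theorem of Ax \cite{A}: if $r\ge1$, and $v_1,\dots,v_r\in\C[[Z]]$ have no constant term and are linearly independent over $\mathbb Q$, then the field $\C(v_1,\dots,v_r,e^{v_1},\dots,e^{v_r})$ has transcendence degree at least $r+1$ over $\C$.

\begin{lemma}\label{lem5}
There are $l_0\geq 1$ and $\delta_0>0$ such that $\max_{l\le l_0}|F_l(a)|\ge\delta_0$ whenever $|a_1|=\dots=|a_m|=1$.
\end{lemma}

\begin{proof}
By compactness, it is enough to show that $F(\cdot\,;a)$ never vanishes identically. Suppose that it does. Put $b_j=Za_je^{w_j}$ and $v_j=w_j-w_1$. Since $\sum b_j=0$, the periodic function $\sum_jb_jg(y-y_j)$ is piecewise linear in $y$. It takes the value $w_j$ at $y_j$, and its slope jumps by $-b_j$ there. Hence, each $b_j$ is a linear combination of $v_1,\dots,v_m$ with constant coefficients. As $b_1\ne0$, not all $v_j$ vanish, and
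\[
e^{v_j}=\frac{a_1b_j}{a_jb_1}\in\C(v_1,\dots,v_m).
\]
Choose among the $v_j$ a basis of their span over $\mathbb Q$, with $r\ge1$ elements. These elements and their exponentials generate a field of transcendence degree at most $r$. This contradicts Ax's theorem.
\end{proof}

Put
\[
A_n:=F_1(a^{(n)})=\sum_{j=1}^me^{2\pi in\sigma_j/L}.
\]

\begin{theorem}\label{ThA}
Let $P$ be the uniform distribution on a focal curve in $\R^d$.

$(i)$ There is a constant $C$ such that, for all large $n$, there are at most $C$ stationary $n$-partitions, and hence at most $C$ optimal sets of $n$-means. Moreover,
\[
e^{-Cn}\le\Delta_n\le Cn^{-3}e^{-2\pi\tau n/L}.
\]

$(ii)$ Fix $\delta>0$. For all large $n$ with $|A_n|\ge\delta$, there are exactly two stationary $n$-partitions, and the optimal set of $n$-means is unique. Its points are
\[
\gamma\Big(\frac Ln\Big(k+\frac{\arg A_n}{2\pi}\Big)\Big)+o(1/n),\qquad1\le k\le n,
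\]
and $\Delta_n=\pi^{-1}\Theta L^2|A_n|\,n^{-3}e^{-2\pi\tau n/L}(1+o(1))$.

$(iii)$ Among any $m$ consecutive large integers, there is an $n$ for which the optimal set is unique.
\end{theorem}

\begin{proof}
$(i)$ Let $\beta_n=\max_{1\le l\le l_0}|\mu_{n,l}|$. By Lemma~\ref{lem5} and Proposition~\ref{prop4} $(iii)$, $\beta_n$ lies between positive constant multiples of $E_n^{l_0}$ and $E_n$. On $|\Im x|\le1$, the terms of $\mu_n$ with $|l|>l_0$ add up to $O(E_n^{l_0+1})=o(\beta_n)$. Also, $\mu_{n,0}=o(\beta_n)$. So every subsequence of $\mu_n/\beta_n$ has a further subsequence which converges on this strip to a nonzero trigonometric polynomial of degree at most $l_0$. By Hurwitz's theorem, $\mu_n$ has at most $2l_0$ zeros in $\R/\Z$ for large $n$. Therefore,
\[
\frac1{2l_0}\int_0^1|W_n'|\le\Delta_n\le\int_0^1|W_n'|.
\]
The integral is comparable to $n^{-4}\beta_n$, which gives the two bounds.

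$(ii)$ This is Lemma~\ref{lem4} with $r=1$, together with \eqref{eqcen}.

$(iii)$ The vector $(A_n,\dots,A_{n+m-1})$ is the image of $a^{(n)}$ under the Vandermonde matrix of the distinct numbers $e^{2\pi iy_j}$. So its norm is bounded away from zero, and $(ii)$ applies.
\end{proof}

When the singularities form one orbit of a symmetry, we can treat every large $n$, including those with $A_n=0$. The case $q=1$ below requires no symmetry.

\begin{theorem}\label{ThB}
Let $\Gamma$ be a focal curve with $m=q\geq 1$, and suppose that an isometry of $\R^d$ takes $\gamma(s)$ to $\gamma(s+L/q)$ for all $s$. Put $r=q/\gcd(n,q)$. Then, for all large $n$, there are exactly $2r$ stationary $n$-partitions and exactly $r$ optimal sets of $n$-means. The isometry permutes the optimal sets transitively, and their phases are
\[
\frac{n\sigma_1}L+\frac{2j+1}{2r}+o(1),\qquad0\le j<r.
\]
Moreover,
\[
\Delta_n=\frac{q\chi_rL^2}{2\pi^2r\,n^4}\big(2\pi\Theta\,n\,e^{-2\pi\tau n/L}\big)^r(1+o(1)),
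\]
where the positive numbers $\chi_1=1,\chi_2,\dots,\chi_r$ are determined by
\[
\sum_{l=1}^r\chi_lZ^l\equiv Z\exp\Big(\sum_{l=1}^{r-1}\frac{\chi_lZ^l}{4q\sin^2(\pi nl/q)}\Big)\pmod{Z^{r+1}}.
\]
\end{theorem}

\begin{proof}
The functions $\mu_n$ and $W_n$ have periods $1$ and $n/q$, and hence period $1/r$. We may take $y_j=y_1+(j-1)/q$. Then $a_j=a_1e^{2\pi in(j-1)/q}$, where $a=a^{(n)}$. Put
\[
g_l=\sum_{j=0}^{q-1}g(j/q)\,e^{2\pi inlj/q}=\sum_{k\ne0,\ k\equiv-nl\ (\mathrm{mod}\ q)}\frac q{4\pi^2k^2}>0.
\]
For $1\le l<r$, this equals $1/(4q\sin^2(\pi nl/q))$. Define the formal series $\sum_{l\geq 1}\chi_lZ^l=Z\exp(\sum_{l\geq 1} g_l\chi_lZ^l)$. By induction, all $\chi_l$ are positive, and they depend only on $n$ modulo $q$. Substitution shows that $w_j=\sum_lg_l\chi_l(a_jZ)^l$ is the power series solution of \eqref{eqw}. Hence
\[
F(Z;a)=\sum_j\sum_l\chi_l(a_jZ)^l,\qquad\text{and so}\qquad F_r(a)=q\chi_ra_1^r.
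\]
Now apply Lemma~\ref{lem4}. The isometry adds $n/q$ to the phase, which gives the transitivity.
\end{proof}

\section{Quantization for a uniform distribution on an ellipse}\label{sec7}

Let $\Gamma$ be the ellipse $(a\cos t,b\sin t)$, where $a>b>0$, and put $c=\sqrt{a^2-b^2}$. We measure arclength from the point $(a,0)$, so that $s(t)=\int_0^t(b^2+c^2\sin^2u)^{1/2}du$.

\begin{lemma}\label{lem6}
The ellipse is focal, with $m=2$, $\sigma_1=0$, $\sigma_2=L/2$, and
\[
\tau=\int_0^{\operatorname{arsinh}(b/c)}\sqrt{b^2-c^2\sinh^2y}\;dy.
\]
\end{lemma}

\begin{proof}
The function $v=\sin^2t$ maps the half-strip $0<\Re t<\pi/2$, $\Im t>0$ conformally onto the upper half-plane, and
\[
s=\frac12\int_0^v(b^2+c^2u)^{1/2}u^{-1/2}(1-u)^{-1/2}\,du.
\]
This is a Schwarz--Christoffel map. Its image is the polygon
\[
\{0<\Re s<L/4,\ \Im s>0\}\cup\{\Re s\le0,\ \Im s>\tau\},
\]
with angles $3\pi/2$, $\pi/2$, $\pi/2$ at $i\tau$, $0$, $L/4$. Since $s'(t)\ne0$ at $t=0$ and $t=\pi/2$, the inverse function $t(s)$ is holomorphic at every point of the closed rectangle $0\le\Re s\le L/4$, $0\le\Im s\le\tau$ except $i\tau$. That point corresponds to a simple zero of $b^2+c^2\sin^2t$. So, near it, $t$ is a holomorphic function of $(s-i\tau)^{2/3}$. Reflection in the real axis and in the lines $\Re s\in\frac L4\Z$ completes the proof.
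\end{proof}

\begin{theorem}\label{ThC}
Let $P$ be the uniform distribution on a noncircular ellipse. There is $n_0$, depending on the ellipse, such that the following hold for $n\ge n_0$.

$(i)$ If $n$ is even, the optimal set of $n$-means is unique. It is symmetric about both axes, and has exactly two points on the major axis. Its points are $\gamma(kL/n)+O(n^{-2})$, $1\le k\le n$. There is exactly one other stationary partition, and
\[
\Delta_n=\frac{2\Theta L^2}{\pi n^3}\,e^{-2\pi\tau n/L}(1+o(1)).
\]

$(ii)$ If $n$ is odd, there are exactly two optimal sets of $n$-means, which are mirror images in the major axis. Each is symmetric about the minor axis, and has exactly one point on it. Their points are $\gamma((k\pm\frac14)L/n)+O(n^{-2})$, $1\le k\le n$, with one sign for each set. There are exactly two other stationary partitions, and
\[
\Delta_n=\frac{\Theta^2L^2}{4n^2}\,e^{-4\pi\tau n/L}(1+o(1)).
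\]
\end{theorem}

\begin{proof}
We apply Theorem~\ref{ThB} with $q=2$ and $\sigma_1=0$. The reflection in the major axis is $s\mapsto-s$, and it changes a phase $x$ to $-x$. The reflection in the minor axis is $s\mapsto L/2-s$, and it changes $x$ to $n/2-x$. A centroid can lie on an axis only if its arc crosses that axis, and at most two arcs do so.

Case 1. $n$ is even. Then $r=1$ and $\chi_1=1$. The optimal partition is unique, so it is invariant under both reflections. Its phase is $\frac12+o(1)$, and hence exactly $\frac12$. The parameters $0$ and $L/2$ lie in the interiors of two of its arcs. These arcs are symmetric about the major axis, so their centroids lie on it.

Case 2. $n$ is odd. Then $r=2$ and $\chi_2=\frac18$. The optimal phases are $\frac14+o(1)$ and $\frac34+o(1)$. The map $x\mapsto-x$ exchanges them, and the map $x\mapsto n/2-x$ fixes each of them modulo $1$. So they are exactly $\frac14$ and $\frac34$, and each optimal set is symmetric about the minor axis. A symmetric set of odd size has an odd number of points on the axis, and hence exactly one.

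In both cases, \eqref{eqcen} gives the points, and Theorem~\ref{ThB} gives $\Delta_n$ and the number of stationary partitions.
\end{proof}

\begin{remark}
For $q\ge3$ and $0<\theta<1$, the curve $e^{it}+\frac{\theta}{q-1}e^{-i(q-1)t}$ is simple, and has squared speed $(1-\theta)^2+4\theta\sin^2(qt/2)$. The proof of Lemma~\ref{lem6} shows that it is focal with $m=q$. So it has exactly $q/\gcd(n,q)$ optimal sets of $n$-means for all large $n$. For $q=6$, this is a smooth counterpart of the hexagon in \cite{PRRSS}.
\end{remark}

\section{Quantization for a uniform distribution on an algebraic oval}\label{sec8}

We keep the notation of Proposition~\ref{prop1}, and let $\iota$ denote complex conjugation on $X$. It exchanges $\cZ^+$ and $\cZ^-$, and $\gamma(\bar s)=\iota\gamma(s)$. The two lemmas below show that $m=1$ for almost every curve of degree at least three.

\begin{lemma}\label{lem7}
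Let $D\ge3$. For almost every real polynomial of degree $D$, and each of its ovals, there is $p\in\cZ^+$ such that $\gamma(z_j)\in\{p,\iota p\}$ for all $j$.
\end{lemma}

\begin{proof}
Let $\mathcal U$ be the connected set of complex polynomials of degree $D$ in general position. Consider the double cover of $X$ on which $\sqrt\omega$ is single-valued. A path joining two points of $\cZ$, and otherwise avoiding $\cZ$, lifts to a cycle. The period of $\sqrt\omega$ on this cycle is twice the integral along the path. Modulo $2$, the intersection number of two such cycles is the number of common endpoints of the paths, because each interior crossing has two preimages.

Suppose that the conclusion fails for an oval of a curve in $\mathcal U$. Then two of the paths $\gamma([\bar z_j,z_j])$ have different endpoints $p_1,p_2$ in $\cZ^+$. With suitable orientations, both lifted cycles have period $4i\tau$. So their difference $C$ has period zero. Under parallel transport, the period of $C$ is locally a holomorphic function on $\mathcal U$. Cover $\mathcal U$ by countably many balls. Over each there are only countably many homology classes, and a nonzero holomorphic function vanishes only on a null set of real points. Hence, it is enough to show that the period of such a class $C$ does not vanish identically.

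Take a nonsingular curve with an ordinary flex. By projective transformations, move it so that the circular point which defines $\cZ^+$ crosses the inflectional tangent at a general point. We get a family, lying in $\mathcal U$ for small $\delta\ne0$, in which $dx^+$ is locally a unit times $(t^2-\delta)\,dt$. Transport $C$ to a member of this family.

The set $\cZ^+$ corresponds to the intersection of the dual curve with a line, and projective transformations move this line freely. The monodromy group of a general line section of an irreducible plane curve is the full symmetric group (see \cite[Chapter III, \S1]{ACGH}). So loops in $\mathcal U$ induce all permutations of $\cZ^+$. Since $\cZ^+$ has at least six points, we can arrange that exactly one of $p_1,p_2$ is among the points $t=\pm\sqrt\delta$.

Then $C$ has odd intersection number with the cycle lying over the segment $[-\sqrt\delta,\sqrt\delta]$. The period of that cycle is asymptotic to a nonzero multiple of $\delta$. By the Picard--Lefschetz formula, one turn of $\delta$ around $0$ changes the period of $C$ by an odd multiple of this nonzero period. So the period of $C$ does not vanish identically.
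\end{proof}

\begin{lemma}\label{lem8}
Let $\Gamma$ be an oval of a curve in general position. If $\gamma(z_j)\in\{p,\iota p\}$ for all $j$, then $m=1$.
\end{lemma}

\begin{proof}
Three horizontal rays, that is, curves along which $\omega>0$, leave $p$. They divide a neighborhood of $p$ into three sectors. For each $j$, exactly one of $z_j,\bar z_j$ is mapped to $p$, and $\gamma$ maps a small half-disc of $\cS$ at that point onto one sector. Different indices $i,j$ use different sectors. Otherwise, analytic continuation would give $\gamma(\sigma_i+s)=\gamma(\sigma_j\pm s)$ for all real $s$, which is impossible for a simple regular curve. Hence $m\le3$. The same holds at $\iota p$.

Call a ray at $p$ or $\iota p$ \emph{double} if both adjacent sectors are used. If $m=2$, there is one double ray at each of the two points, and if $m=3$, there are three. A double ray is the image of two different boundary segments of $\cS/L\Z$. These trace the same trajectory until they reach the next singular point, so they arrive along another double ray. Thus, if $m\geq 2$, the double rays are joined in pairs by an odd number of trajectories. The involution $\iota$ maps one of these to itself. Since $\iota$ fixes no ray, it reverses this trajectory. The midpoint is then a real point at which the tangent vector is purely imaginary. So $\omega<0$ on this vector, which contradicts the fact that the trajectory is horizontal.
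\end{proof}

\begin{theorem}\label{ThD}
Let $D\ge3$. For Lebesgue almost every real polynomial of degree $D$ in two variables, the following holds for each oval $\Gamma$ of its zero set. There are $\sigma\in\R$, $\tau>0$ and $n_0$ such that, for every $n\ge n_0$, the uniform distribution on $\Gamma$ has a unique optimal set of $n$-means. Its points are
\[
\gamma(\sigma+kL/n)+o(1/n),\qquad1\le k\le n.
\]
There is exactly one other stationary $n$-partition, and its distortion is
\[
V_n+\frac{\Theta L^2}{\pi n^3}\,e^{-2\pi\tau n/L}(1+o(1)).
\]
The numbers $\sigma\pm i\tau$ are, modulo $L$, the only singularities of $\gamma$ on the boundary of its strip of analyticity, and the tangents at $\gamma(\sigma\pm i\tau)$ are isotropic.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop1} and Lemmas~\ref{lem7} and \ref{lem8}, the oval is focal with $m=1$. So $A_n=e^{2\pi in\sigma_1/L}$ has modulus one for every $n$. The theorem follows from Theorem~\ref{ThA} $(ii)$, with $\sigma=\sigma_1$.
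\end{proof}

The circle is not focal, since its arclength parametrization is entire, and rotations give it a continuum of optimal sets for every $n\ge2$. Theorem~\ref{ThA} suggests that no other plane curve behaves in this way.

\begin{conj}
If the uniform distribution on a simple closed regular analytic plane curve has infinitely many optimal sets of $n$-means for all large $n$, then the curve is a circle.
\end{conj}

\end{document}
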